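\documentclass{amsproc}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Approximate Conditional Probability Matrices and the $S^2$-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Staic proved that a stochastic matrix of type $d\times\frac{s(s-1)}{2}$ with $S^2$-rank $1$ is a conditional probability matrix if it satisfies a betweenness condition and a nondegeneracy condition. We give a quantitative version that needs no nondegeneracy. If $s\geq4$ and every restriction of a stochastic matrix to four indices is within $\eps$ of a conditional probability matrix, then the whole matrix is within $Cs^3\eps$ of one. Here columns are compared in the $\ell^1$ norm, $C$ is absolute, and $s^3$ cannot be replaced by $o(\log s)$. Under the betweenness condition we bound the same distance by cube roots of the $det^{S^2}$ minors, and we show that the exponent $1/3$ is optimal.
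\end{abstract}

\maketitle

\section{Introduction}

A basic question about a list of conditional distributions is whether they come from one joint distribution. Staic \cite{st} studied it for the matrix with entries $P(Y=a\mid i<X\leq j)$, where $1\leq a\leq d$ and $1\leq i<j\leq s$. Such a matrix satisfies a betweenness condition and has $S^2$-rank $1$. His main theorem is a converse under a nondegeneracy assumption (see Theorem \ref{thS}). He left two problems open: to remove that assumption \cite[Remark 4.5]{st}, and to treat data for which the equations hold only approximately \cite[Remark 4.8]{st}.

The same equations had appeared in geometry. Sinha \cite[Theorem 5.14]{si} described the closure of the set of pairwise directions of a point configuration by conditions on three and four points. Martin \cite{ma} determined the ideal of relations among the slopes of points in the plane. Sinha's theorem, together with a short positivity argument, already settles the first problem. These results concern exact data. Near compatibility has been studied for the two conditionals of a bivariate distribution \cite{acs}, but we know of no earlier error estimate for the present problem.

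In this paper we prove such an estimate (Theorem \ref{main}). For every stochastic matrix with $s\geq4$, the distance to the set of conditional probability matrices is at most $Cs^3$ times the largest such distance for a restriction to four indices. The bound is linear in the error and independent of $d$. It controls every column, with no lower bound on the probabilities of the conditioning events or on the separation of the columns. Under the betweenness condition it gives a bound in terms of cube roots of the $det^{S^2}$ minors, and the theorem of Staic follows from the case of zero error. Examples show that the cube root is optimal, and that a factor of order at least $\log s$ is needed in the first bound. We do not determine the exact growth in $s$.

\section{Preliminaries}

\subsection{The $det^{S^2}$ map}
For six vectors $v_{i,j}\in\R^2$, $1\leq i<j\leq4$, one has (see \cite{st}, \cite{sv})
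\begin{equation}\label{det}
det^{S^2}((v_{i,j}))=\det\begin{bmatrix}
v_{1,2}&v_{2,3}&0&-v_{1,3}&0&0\\
v_{1,2}&0&0&0&v_{2,4}&-v_{1,4}\\
0&0&v_{3,4}&v_{1,3}&0&-v_{1,4}
\end{bmatrix}.
\end{equation}
Applying a linear map $g$ to all six vectors multiplies this by $(\det g)^3$. If $v_{i,j}=(1,m_{i,j})$, row reduction shows that it equals $\pm\tau(m)$, where
$$\tau(m)=(m_{1,2}-m_{1,3})(m_{2,3}-m_{3,4})(m_{2,4}-m_{1,4})-(m_{2,3}-m_{1,3})(m_{2,4}-m_{3,4})(m_{1,2}-m_{1,4}).$$
This is the tree polynomial of $K_4$ from \cite{ma}.

Let $s\geq4$, $d\geq2$, and let $\V=(v_{i,j})_{1\leq i<j\leq s}$ have columns in $\R^d$. We put $v_{j,i}=v_{i,j}$. For a set $F$ of four indices, $\V_F$ consists of the six columns $v_{i,j}$ with $i,j\in F$, and $M_F^{a,b}$ consists of the rows $a$ and $b$ of $\V_F$. A nonzero matrix $\V$ has \emph{$S^2$-rank $1$} if all the numbers $det^{S^2}(M_F^{a,b})$ vanish.

\subsection{Conditional probability matrices}
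We call $\V$ \emph{stochastic} if its columns are probability vectors. It is a \emph{conditional probability matrix} if $v_{i,j}^a=P(Y=a\mid i<X\leq j)$ for some random variables for which all the conditioning events have positive probability. For a stochastic matrix this is equivalent to the existence of $p_1,\dots,p_s\in\R^d$ and $\lambda_{i,j}>0$ with
\begin{equation}\label{real}
p_j-p_i=\lambda_{i,j}v_{i,j}\qquad(i<j).
\end{equation}
Indeed, summing coordinates shows that $\lambda_{i,k}=\lambda_{i,j}+\lambda_{j,k}$, and the two descriptions are related by $P(X=j,Y=a)=(p_j^a-p_{j-1}^a)/\lambda_{1,s}$. We say that $\V$ satisfies \emph{betweenness} if for all $i<j<k$ there is $\alpha\in(0,1)$ with $v_{i,k}=\alpha v_{i,j}+(1-\alpha)v_{j,k}$.

\begin{theorem}[{\cite[Theorems 3.4 and 4.4]{st}}]\label{thS}
A conditional probability matrix is stochastic, satisfies betweenness, and has $S^2$-rank $1$. The converse holds under the following assumption: for every set $F$ of four indices and every row $a$, there is a row $b$ such that the rows $a,b$ of $[v_{i,j},v_{i,k},v_{j,k}]$ are linearly independent for all $i<j<k$ in $F$.
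\end{theorem}

\section{Distance to a Conditional Probability Matrix}

In this section we define the quantities to be compared, and we treat the case of four indices.

\begin{definition}
For a stochastic matrix $\V$ put
$$\dist(\V)=\inf_{(w_{i,j})}\ \max_{i<j}\|v_{i,j}-w_{i,j}\|_1,$$
where $(w_{i,j})$ ranges over the conditional probability matrices of the same type. With $F$ ranging over the sets of four indices, put
$$\dist_4(\V)=\max_F\dist(\V_F),\qquad \Delta(\V)=\max_F\sum_{a<b}|det^{S^2}(M_F^{a,b})|^{1/3}.$$
\end{definition}

\begin{lemma}\label{four}
If $\V$ is stochastic and satisfies betweenness, then $\dist_4(\V)\leq8\Delta(\V)$.
\end{lemma}
\begin{proof}
We may take $s=4$. Suppose first that $v_{1,2},v_{2,3},v_{3,4}$ are linearly independent. Then $v_{1,4}=\sum\mu_kv_{k,k+1}$ for unique $\mu_k>0$. Expanding $v_{1,4}$ through $v_{1,3}$, and then through $v_{2,4}$, shows that the same weights give these two columns. So $\dist(\V)=0$.

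Otherwise $v_{i,j}=w+m_{i,j}z$, where $\sum w^a=1$, $\sum z^a=0$ and $\|z\|_1=1$. We have $|det^{S^2}(M^{a,b})|=|w^az^b-w^bz^a|^3|\tau(m)|$ and $\sum_a(w^az^b-w^bz^a)=z^b$. Hence $|\tau(m)|^{1/3}\leq2\Delta(\V)$, and it is enough to prove $\dist(\V)\leq4r$ whenever $r^3>|\tau(m)|$.

Let $A_1,A_2,A_3$ and $B_1,B_2,B_3$ be the absolute values of the factors in the two products defining $\tau$, in the order written. Put $A_k'=A_k+\theta r$ and $B_k'=B_k+(1-\theta)r$. The difference $\prod A_k'-\prod B_k'$ is negative at $\theta=0$ and positive at $\theta=1$, so it vanishes for some $\theta\in(0,1)$. Thus there are $R_1,R_3,R_4>0$ with
$$R_1A_1'=R_3B_1',\qquad R_3A_2'=R_4B_2',\qquad R_4A_3'=R_1B_3'.$$
Put $(t_1,t_2,t_3,t_4)=(-R_1,0,R_3,R_4)$, $f_2=0$, $f_i=t_im_{2,i}$ for $i\neq2$, and $e_{i,j}=f_j-f_i-(t_j-t_i)m_{i,j}$. Then $e_{i,j}=0$ if $2\in\{i,j\}$. For the other pairs, the signs given by betweenness and the three equations above yield $|e_{i,j}|\leq r(R_i+R_j)$.

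If $R_3<R_4$, give the column $v_{k,k+1}$ the weight $t_{k+1}-t_k$. The resulting conditional probability matrix is within $3r$ of $\V$. If $R_3\geq R_4$, consider for $i=1,2$ the identity
$$e_{i,4}-e_{i,3}-e_{3,4}=(t_3-t_i)(m_{i,3}-m_{i,4})+(t_4-t_3)(m_{3,4}-m_{i,4}).$$
By betweenness the two terms on the right do not have opposite signs, so $|m_{i,3}-m_{i,4}|\leq4r$. Now choose the first two weights so as to give $v_{1,3}$ exactly, and let the third weight tend to $0$.
\end{proof}

\section{Local Charts}

In this section we build an approximate solution of \eqref{real} on an interval of indices, with an error that is small at the scale of that interval. The geometric idea is that a point other than a vertex lies on at most one of the three side lines of a triangle. So any two points can be located from a common side, and only four points are involved.

Let $E$ be a real normed space, $S=\{1,\dots,s\}$ with $s\geq3$, and $v_{x,y}=v_{y,x}\in E$. Intervals $[a,b]$ are intervals of $S$. For $\xi=(t(\xi),f(\xi))\in\R\times E$ and $v\in E$ put
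$$\ell_v(\xi)=f(\xi)-t(\xi)v,\qquad|\xi|_v=\|\ell_v(\xi)\|,\qquad\br{\xi}=1+|t(\xi)|,\qquad u_{x,y}=(1,v_{x,y}).$$
We will often use the inequalities
\begin{equation}\label{basic}
|\xi|_w\leq|\xi|_v+|t(\xi)|\,\|v-w\|,\qquad|t(\xi)|\,\|v-w\|\leq|\xi|_v+|\xi|_w.
\end{equation}
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to absolute constants. On $\R\times E$, the symbol $O(\cdot)$ refers to the norm $|t|+\|f\|$.

\begin{definition}
An \emph{$\eps$-model} of $F\subseteq S$ is a map $p:F\to\R\times E$ such that $t(p_x)$ is strictly increasing and $|p_y-p_x|_{v_{x,y}}\leq\eps\,t(p_y-p_x)$ for $x<y$. The \emph{length} of a pair is $\lambda_{x,y}=|t(p_y-p_x)|$. Its \emph{slope} is $\bar v_{x,y}=f(p_y-p_x)/t(p_y-p_x)$, which is within $\eps$ of $v_{x,y}$.
\end{definition}

We fix $\eps>0$, write ``model'' for ``$\eps$-model'', and assume that
\begin{equation}\label{H}
\text{every subset of $S$ with at most four elements has a model.}
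\end{equation}

Let $\beta(x,y,z)$ be the smallest of the three distances among $v_{x,y},v_{x,z},v_{y,z}$. In a model, the \emph{area}
$$\mathcal A=\|t(p_y-p_x)f(p_z-p_x)-t(p_z-p_x)f(p_y-p_x)\|=\lambda_{x,y}\lambda_{x,z}\|\bar v_{x,y}-\bar v_{x,z}\|$$
is symmetric in $x,y,z$. If $\Lambda$ is the largest of the three lengths, the second largest is at least $\Lambda/2$. Therefore
\begin{equation}\label{area}
\tfrac12(\beta(x,y,z)-2\eps)\Lambda^2\leq\mathcal A\leq(\beta(x,y,z)+2\eps)\Lambda^2.
\end{equation}
For an interval $Q=[a,b]$ with $a<b$, put $v_Q=v_{a,b}$ and
$$\beta(Q)=\max_{c\in S\setminus\{a,b\}}\beta(a,b,c),\qquad N_Q(\xi)=\beta(Q)|t(\xi)|+|\xi|_{v_Q}.$$
Fix an index $c$ attaining the maximum and call it the \emph{apex} of $Q$. It may lie outside $Q$.

Suppose now that $\beta(Q)\geq M\eps$, where $M$ is a large absolute constant. No implied constant in this section depends on $M$. The \emph{$Q$-coordinates} are obtained by the substitutions
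$$v\mapsto(v-v_Q)/\beta(Q),\qquad(t,f)\mapsto(t,(f-tv_Q)/\beta(Q)).$$
They make $v_Q=0$ and $\beta(Q)=1$, and they replace $\eps$ by $\eta=\eps/\beta(Q)\leq1/M$. An estimate $\zeta=O(\eta)$ means $N_Q(\zeta)\lesssim\eps$ in the original coordinates. We use $Q$-coordinates through Lemma \ref{unique}.

Fix a model $p$ of $T=\{a,b,c\}$ with $p_a=0$ and $t(p_b)=1$, and let $L\geq1$ be its largest length. By the symmetry of the area, the three lengths are proportional to the three distances between the slopes. So another model of $T$ with this normalization has the same lengths up to factors $1+O(\eta)$. Every such model satisfies
\begin{equation}\label{width}
\|f(p_b)\|\leq\eta,\qquad\|f(p_c)\|\asymp L^2,\qquad\max_{k\in T}|p_k-\xi|_w\gtrsim L+\|w\|\quad\text{for all }\xi,w.
\end{equation}
The second estimate follows from \eqref{area}. For the third, if $h$ is the maximum, then $L^2\asymp\|\ell_w(p_c)-t(p_c)\ell_w(p_b)\|\leq4Lh$ and $\|w\|\leq2h+\eta$.

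An \emph{edge} is a two-element subset of $T$. Its \emph{anchor} is $a$ if it contains $a$, and $b$ otherwise. A model of a set containing an edge $e$ is \emph{placed on $e$} if it agrees with $p$ at the anchor and gives $e$ the same length as $p$. This can always be arranged by a translation and a dilation. The next lemma declares certain edges \emph{good} for an index $y$. A \emph{position} of $y$ is a point $q_y$, where $q$ is a model placed on an edge that is good for $y$.

\begin{lemma}\label{locate}
For each $y\in S$ one can choose at least two good edges, and $z\in\{a,b\}$, $w\in E$, $\rho\in\R$, with the following properties. Put $n=1+\|w\|$. Then $n|\rho|\lesssim1$, and for every position $\xi$ of $y$ the number $\sigma=t(\xi-p_z)$ is nonzero and satisfies
\begin{equation}\label{pos}
|\xi-p_z|_w\lesssim\eta|\sigma|,\qquad n|\sigma^{-1}-\rho|\lesssim\eta.
\end{equation}
If $y\in Q$ then $|\rho|\geq1$, and if $y\in T$ then $p_y$ is a position of $y$.
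\end{lemma}
\begin{proof}
Take a model $r$ of $T\cup\{y\}$ placed on $ab$, with $r=p$ if $y\in T$. Let $w_k$ be its slope for the pair $k,y$. Let $z$ be the one of $a,b$ that is farther from $y$ in $r$, and put $w=w_z$, $\rho=1/t(r_y-r_z)$ and $R=1/|\rho|$. Then $R\geq1/2$, and $R\leq1$ if $y\in Q$. Since $\beta(a,b,y)\leq1$ for $y\neq a,b$, inequality \eqref{area} gives $n\lesssim R$.

It is enough to prove \eqref{pos} with $r$ in place of $p$, both in \eqref{pos} and in the definition of ``placed''. Indeed, returning to $p$ replaces $q_y-r_z$ by $(1+O(\eta))(q_y-r_z)+O(\eta)$. This preserves \eqref{pos}, because \eqref{pos} implies $|\sigma|\gtrsim n$.

So let $q$ be placed on $e$ with respect to $r$, and put $\delta=q_y-r_y$ and $\sigma=t(q_y-r_z)$. We must show that
\begin{equation}\label{goal}
|\delta|_w\lesssim\eta|\sigma|,\qquad n|t(\delta)|\lesssim\eta R|\sigma|.
\end{equation}
If $y\in T$, we declare the two edges through $y$ good. Then $t(\delta)=0$ and $\|f(\delta)\|\leq2\eta R$, which suffices. If $y\notin T$, then for $k\in e$ we have $|\delta|_{w_k}=|q_y-r_k|_{w_k}$, and so
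\begin{equation}\label{rays}
|\delta|_{w_k}\lesssim\eta(|\sigma|+1)\ \text{ if }k\neq c,\qquad|\delta|_{w_k}\lesssim\eta(|\sigma|+L)\ \text{ if }k=c.
\end{equation}

\emph{Case 1: $R<L/C_1$, where $C_1$ is a large absolute constant.} Since $\|f(r_y)\|\lesssim R^2$ and $\|f(r_c)\|\asymp L^2$, we can fix $C_1$ so that $\|w_c-w'\|\gtrsim L$ whenever $\|w'-w\|\leq1$. For $k\in\{a,b\}$ declare $kc$ good if $\|w_k-w\|\leq1$, and declare $ab$ good if $\|w_a-w_b\|>1$. This gives two good edges. Use \eqref{basic}, \eqref{rays} and $|\sigma|\leq R+|t(\delta)|$. For a good edge $kc$ we get $|t(\delta)|\lesssim\eta$, and for a good edge $ab$ we get $|t(\delta)|\lesssim\eta R$. In both situations $|\sigma|\asymp R$ and $|\delta|_w\lesssim\eta R$, which gives \eqref{goal}.

\emph{Case 2: $R\geq L/C_1$.} Let $\phi$ be the diameter of $\{w_a,w_b,w_c\}$, and declare $kl$ good if $\|w_k-w_l\|\geq\phi/2$. By the triangle inequality at least two edges are good. Since $|r_k-r_y|_w\lesssim R\phi$ for $k\in T$, \eqref{width} gives $R\phi\gtrsim L+\|w\|\geq n$. For a good edge, \eqref{basic} and \eqref{rays} give
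$$\phi|t(\delta)|+|\delta|_w\lesssim\eta(|\sigma|+L).$$
So \eqref{goal} follows once $L\lesssim|\sigma|$. This is clear if $|\sigma|\geq R/2$. Otherwise $|t(\delta)|\geq R/2$, and it follows from $L\lesssim R\phi\lesssim\eta(|\sigma|+L)$.
\end{proof}

By \eqref{pos}, every position satisfies
\begin{equation}\label{growth}
n\lesssim|\sigma|\asymp\br{\xi},\qquad\|f(\xi)\|\lesssim\br{\xi}^2.
\end{equation}
If $|\rho|\gtrsim1$, then $n\lesssim1$ and every position equals $p_z+\rho^{-1}(1,w)+O(\eta)$. In particular, the positions of an index $x\in Q$ are bounded and agree up to $O(\eta)$. We choose a position $p_x$ for each $x\in Q\setminus T$, and call $(p_x)_{x\in Q}$ the \emph{chart} of $Q$.

\begin{lemma}\label{pair}
Let $x\in Q$, and let $\xi$ be a position of $y\neq x$. Then
$$\xi-p_x=\mu u_{x,y}+\zeta,\qquad|t(\zeta)|\lesssim\eta,\qquad\|f(\zeta)\|\lesssim\eta\br{\xi},$$
where $|\mu|\lesssim\br{\xi}$ and $|\mu|\,\|v_{x,y}\|\lesssim\br{\xi}^2$. If $y\in Q$ and $x<y$, one can take $\mu>0$.
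\end{lemma}
\begin{proof}
Some edge $e$ is good for both $x$ and $y$. By \eqref{H} there is a model $q$ of $e\cup\{x,y\}$ placed on $e$, and $q_x=p_x+O(\eta)$. Let $z,w,\rho,n$ belong to $y$, and let $C_2\geq1$ be a large absolute constant. If $|\rho|\geq1/C_2$, then also $q_y=\xi+O(\eta)$, and we take $\mu=t(q_y-q_x)$.

Suppose $|\rho|<1/C_2$, and put $v=v_{x,y}$. Every position $\xi$ of $y$ has $|\sigma|\geq C_2/2$ and
\begin{equation}\label{parallax}
\sigma^{-1}\ell_v(\xi-p_x)=w-v+\sigma^{-1}\ell_v(p_z-p_x)+O(\eta),
\end{equation}
with $\|\ell_v(p_z-p_x)\|\lesssim1+\|v\|$. For the position $q_y$ the left side is $O(\eta+\eta\|v\|/|\sigma|)$. For large $C_2$ this forces $\|v\|\lesssim n$, so that left side is $O(\eta)$ by \eqref{growth}. By \eqref{pos}, a change of position changes the right side of \eqref{parallax} by $O(\eta)$. Hence $|\xi-p_x|_v\lesssim\eta\br{\xi}$ for every position, and we take $\mu=t(\xi-p_x)$.

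The bounds for $\mu$ follow from \eqref{growth}.
\end{proof}

\begin{lemma}\label{size}
If $x<y$ are in $Q$, then $p_y-p_x=O(\eta+\beta([x,y]))$.
\end{lemma}
\begin{proof}
Put $g=\eta+\beta([x,y])$ and $v=v_{x,y}$. By Lemma \ref{pair}, $p_y-p_x=\mu u_{x,y}+O(\eta)$ with $\mu>0$ and $\mu(1+\|v\|)\lesssim1$. We claim that
\begin{equation}\label{claim}
\mu|p_k-p_x|_v\lesssim g\br{p_k}^2\qquad(k\in T).
\end{equation}
Since $\mu|p_y-p_x|_v\lesssim\eta$, this holds for $k\in\{x,y\}$, and it is unaffected by replacing $p_x$ with $p_y$. For any other $k$, write $p_k-p_x=\mu'u_{x,k}+\zeta'$ and $p_k-p_y=\mu''u_{y,k}+\zeta''$ as in Lemma \ref{pair}. Then
$$\mu|p_k-p_x|_v\lesssim\mu|\mu'|\,\|v-v_{x,k}\|+\eta\br{p_k}.$$
This proves \eqref{claim} if $\|v-v_{x,k}\|\leq g$, and the case $\|v-v_{y,k}\|\leq g$ is symmetric. Otherwise $\|v_{x,k}-v_{y,k}\|\leq g$. Applying $|\cdot|_{v_{x,k}}$ to $p_y-p_x=(p_k-p_x)-(p_k-p_y)$ gives
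$$\mu\|v-v_{x,k}\|\lesssim g\br{p_k}+\eta\|v_{x,k}\|,$$
and \eqref{claim} follows after multiplying by $|\mu'|$.

From \eqref{claim} for $k=a,b$ we get $\mu\|v\|\lesssim g$. Then $\mu\|f(p_c)\|\leq\mu|p_c-p_a|_v+\mu L\|v\|\lesssim gL^2$, so $\mu\lesssim g$ by \eqref{width}.
\end{proof}

\begin{lemma}\label{unique}
Let $x\in Q$, and let $q:T\cup\{x\}\to\R\times E$ satisfy $t(q_a)=0$, $t(q_b)=1$, $\br{q_x}\lesssim1$ and
$$|q_k-q_l|_{v_{k,l}}\lesssim\eta(\br{q_k}+\br{q_l}+\|v_{k,l}\|)\qquad(k\neq l).$$
Then $q_x-q_a=p_x+O(\eta)$.
\end{lemma}
\begin{proof}
We may assume $q_a=0$. By Lemma \ref{pair}, $p$ satisfies the same estimates. Put $\delta=q-p$. Then $\delta_a=0$, $t(\delta_b)=0$ and $\delta_b=O(\eta)$.

Let $z$ be the one of $a,b$ that is farther from $c$ in $p$. Then $|t(p_c-p_z)|\geq L/2$ and $\|v_{z,c}\|\lesssim L$. With $\phi=\|v_{a,c}-v_{b,c}\|\geq1$, \eqref{basic} gives $\phi|t(\delta_c)|\lesssim\eta(L+|t(\delta_c)|+\phi)$. Therefore $|t(\delta_c)|\lesssim\eta L$ and $|\delta_c|_{v_{z,c}}\lesssim\eta L$. This settles the case $x\in T$, because $L=1$ when $c\in Q$.

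Let $x\notin T$. By \eqref{basic},
$$\tfrac12L\|v_{z,c}-v_{x,c}\|\leq|p_c-p_z|_{v_{z,c}}+|p_c-p_x|_{v_{x,c}}+|p_x-p_z|_{v_{x,c}}\lesssim L+\|v_{x,c}\|.$$
Hence $|\delta_c|_{v_{x,c}}\lesssim\eta(L+\|v_{x,c}\|)$, and so $|\delta_x|_{v_{x,k}}\lesssim\eta(\br{p_k}+\|v_{x,k}\|)$ for all $k\in T$. Both cases in the proof of Lemma \ref{locate}, with $R\leq1$, provide $k\in\{a,b\}$ and $l\in T$ with $\|v_{x,k}\|\lesssim1$ and $\psi=\|v_{x,l}-v_{x,k}\|\gtrsim L$. Then $\psi|t(\delta_x)|\lesssim\eta(L+\psi)$. So $t(\delta_x)=O(\eta)$, and the estimate for $k$ gives $f(\delta_x)=O(\eta)$.
\end{proof}

We now return to the original coordinates, and write $p^Q$ for the chart of $Q$.

\begin{lemma}\label{nested}
Let $Q\subsetneq U$ be intervals with a common endpoint $o$ and with $\beta(Q),\beta(U)\geq M\eps$. Then there is $\pi>0$ such that
$$N_U\big(p^U_x-p^U_o-\pi(p^Q_x-p^Q_o)\big)\lesssim\eps\qquad\text{for all }x\in Q.$$
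\end{lemma}
\begin{proof}
Work in $Q$-coordinates, with $p=p^Q$. Let $y$ be the other endpoint of $U$ and $y'$ its apex. We choose positions $\xi,\xi'$ of $y,y'$ as follows. If $y'\in Q$, take $\xi'=p_{y'}$ and any $\xi$. Otherwise take both from one model, placed on an edge that is good for $y$ and for $y'$. Let $q$ be the extension of $p|_Q$ by $q_y=\xi$ and $q_{y'}=\xi'$. By Lemma \ref{pair} and this choice, all pairs satisfy
\begin{equation}\label{allpairs}
q_l-q_k=\mu u_{k,l}+\zeta,\qquad|t(\zeta)|\lesssim\eta,\qquad\|f(\zeta)\|\lesssim\eta(\br{q_k}+\br{q_l}).
\end{equation}

Put $D=|t(\xi-p_o)|$. In Lemma \ref{locate} for $y$ we have $z=o$ and $w=v_U+O(\eta)$, so $1+\|v_U\|\lesssim D$ by \eqref{growth}. The number $t(\xi-p_o)$ has the sign of $y-o$, because $\xi$ comes from a model that agrees with $p$ at $a$ or at $b$.

Next we show that $\beta(U)\lesssim D$. Put $\Lambda=\max(D,|t(\xi'-p_o)|)$. By \eqref{growth} and \eqref{allpairs}, a pair in $\{o,y,y'\}$ whose length in $q$ is at least $\Lambda/4$ has $\|v_{k,l}\|\lesssim\Lambda$ and $|q_l-q_k|_{v_{k,l}}\lesssim\eta\Lambda$. If $\Lambda\leq2D$, this applies to a pair $k,y'$, and $\beta(U)\leq\|v_{k,y'}-v_U\|\lesssim D$. If $\Lambda>2D$, it applies to both pairs containing $y'$, and the claim follows from
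$$\tfrac12\Lambda\|v_{o,y'}-v_{y,y'}\|\leq|\xi'-\xi|_{v_{y,y'}}+|\xi'-p_o|_{v_{o,y'}}+|\xi-p_o|_{v_{o,y'}}\lesssim D\Lambda.$$

Take $\pi=1/D$. We have shown that $\pi$, $\pi\|v_U\|$ and $\pi\beta(U)$ are $O(1)$. So \eqref{allpairs} gives
$$|\pi q_l-\pi q_k|_{v_{k,l}}\lesssim\eta\big(\br{\pi q_k}+\br{\pi q_l}+\|v_{k,l}-v_U\|/\beta(U)\big).$$
After division by $\beta(U)$, this says that a translate of $\pi q$ satisfies the hypotheses of Lemma \ref{unique} in $U$-coordinates. Apply that lemma to $x$ and to $o$.
\end{proof}

\section{Main Result}

In this section we glue the charts. We keep assumption \eqref{H} and put $\gamma=C_3s^2\eps$, where $C_3\geq M$ is an absolute constant fixed in the next proof. A \emph{weak $K$-model} is defined like a $K$-model, except that $t(p_x)$ need only be nondecreasing and nonconstant. We organize the scales in a tree, as is done for compactified configuration spaces in \cite{si}.

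\begin{lemma}\label{glue}
If $\beta(S)\geq\gamma$, then $S$ has a weak $K$-model with $K\lesssim s^3\eps$.
\end{lemma}
\begin{proof}
\emph{Step 1: the tree.} We build a tree of intervals with root $S$. A node is a leaf if it is a singleton or if $\beta<\gamma$. Any other node $U=[a,b]$ has a chart. Choose $m\in[a,b-1]$ with $t(p^U_{m+1}-p^U_m)\geq1/s$, and let the children of $U$ be $[a,m]$ and $[m+1,b]$. The leaves partition $S$.

For $x<y$ in $U$, Lemma \ref{pair} gives
\begin{equation}\label{chart}
N_U(p^U_y-p^U_x-\mu_{x,y}u_{x,y})\lesssim\eps,\qquad0<\mu_{x,y}\lesssim1,\qquad\mu_{x,y}\|v_{x,y}-v_U\|\lesssim\beta(U).
\end{equation}
In particular $t(p^U_x)$ is increasing up to an error $O(\eps/\gamma)$. So, if $C_3$ is large,
\begin{equation}\label{cross}
\mu_{x,y}\geq\frac1{2s}\quad\text{and}\quad|\cdot|_{v_{x,y}}\lesssim sN_U\qquad\text{for }x\leq m<y.
\end{equation}
If a child $Q$ is not a leaf, the number $\pi$ of Lemma \ref{nested} satisfies $\pi\leq1-1/s+O(\eps/\gamma)\leq1$.

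Put $\lambda_S=1$ and $P^S=p^S$. Recursively, put $\lambda_Q=\pi\lambda_U$, and let $P^Q$ be the translate of $\lambda_Qp^Q$ that agrees with $P^U$ at the common endpoint.

\emph{Step 2: the errors add up.} By Lemmas \ref{size} and \ref{nested} there is an absolute constant $C$ such that
$$N_A(P^A_b-P^A_a)\leq C\beta(U)\lambda_A,\qquad N_U(P^Q_x-P^U_x)\leq C\eps\lambda_U\quad(x\in Q),$$
whenever $A\supseteq U=[a,b]\supset Q$ are internal nodes and $Q$ is a child of $U$. Put $C'=C(C+1)$. We claim that if $U$ is $k$ levels below $A$, then
\begin{equation}\label{add}
N_A(P^U_x-P^A_x)\leq C'k\eps\lambda_A\qquad(x\in U).
\end{equation}
This is trivial for $k=0$. Assume it for $U$, and take $C_3\geq2C'+1$. Since $k\leq s$ and $\beta(U)\geq\gamma$,
$$\lambda_UN_A(u_{a,b})\leq N_A(P^U_b-P^U_a)+\eps\lambda_U\leq(C\beta(U)+2C's\eps+\eps)\lambda_A\leq(C+1)\beta(U)\lambda_A.$$
As $N_A(\xi)\leq|\xi|_{v_U}+|t(\xi)|N_A(u_{a,b})$, it follows that $\lambda_UN_A\leq(C+1)\lambda_AN_U$. Thus $N_A(P^Q_x-P^U_x)\leq C'\eps\lambda_A$, which proves \eqref{add} for $Q$.

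Put $P_x=P^U_x$, where $U$ is the parent of the leaf containing $x$. Let $x<y$ lie in different leaves, and let $A$ be the smallest node containing both. By \eqref{chart} and \eqref{add}, $P_y-P_x=\lambda_A(\mu_{x,y}u_{x,y}+\zeta)$ with $N_A(\zeta)\lesssim s\eps$. We now fix $C_3$ so large that this forces $|t(\zeta)|\leq1/(4s)$. Then \eqref{cross} gives
\begin{equation}\label{across}
t(P_y-P_x)\geq\frac{\lambda_A}{4s},\qquad|P_y-P_x|_{v_{x,y}}\lesssim s^2\eps\lambda_A\lesssim s^3\eps\,t(P_y-P_x).
\end{equation}

\emph{Step 3: collapsing the leaves.} We claim that $\|v_{x,y}-v_{x',y}\|\lesssim s\gamma$ if $x,x'$ lie in a leaf $[a,b]$ and $y$ does not. By symmetry it is enough to treat $x'=a<x\leq b<y$. Take a model $q$ of $\{a,x,b,y\}$ with $\lambda_{a,y}=1$. Since $\beta([a,b])<\gamma$, \eqref{area} shows that $|q_x-q_a|_{\bar v_{a,b}}$ and $\lambda_{a,b}\|\bar v_{a,b}-\bar v_{a,y}\|$ are $O(\gamma)$. Hence
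$$\lambda_{x,y}\|\bar v_{x,y}-\bar v_{a,y}\|=\lambda_{a,x}\|\bar v_{a,x}-\bar v_{a,y}\|=|q_x-q_a|_{\bar v_{a,y}}\lesssim\gamma.$$
So one of $v_{x,y}$ and $v_{a,x}$ is within $O(\gamma)$ of $v_{a,y}$. In the first case the claim holds. In the second, let $A$ be the smallest node containing $a$ and $y$. By \eqref{chart},
$$N_A(\mu_{a,x}u_{a,x}+\mu_{x,y}u_{x,y}-\mu_{a,y}u_{a,y})\lesssim\eps.$$
Applying $|\cdot|_{v_{a,y}}$ and \eqref{cross}, we get $\frac1{2s}\|v_{x,y}-v_{a,y}\|\lesssim\gamma+s\eps$, which proves the claim.

Let $x^*$ be the left endpoint of the leaf containing $x$. By the claim and \eqref{across}, $x\mapsto P_{x^*}$ is the required weak model.
\end{proof}

\begin{lemma}\label{flat}
If $\beta(S)<\gamma$, then $S$ has a weak $K$-model with $K\lesssim s^3\eps$.
\end{lemma}
\begin{proof}
We may assume $v_{1,s}=0$. Put $K=C_4s\gamma$, with $C_4$ a large absolute constant. It is enough to find $k<s$ such that $\|v_{j,y}\|\leq K$ for all $j\leq k<y$. Then we can send $x$ to $(0,0)$ for $x\leq k$, and to $(1,0)$ for $x>k$. Suppose there is no such $k$.

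We write models as $(t_x,f_x)$, with $(t_1,f_1)=0$. For $y>1$ let $H(y)$ be the supremum of $\|f_x\|/t_y$ over all $x\leq y$ and all models of $\{1,x,y\}$. By \eqref{area}, $H(s)\lesssim\gamma$. Put $\kappa=s/(s-1)$. We claim that if $j\leq k<y$, $\|v_{j,y}\|>K$ and $H(y)\leq K/(4s)$, then
\begin{equation}\label{step}
j>1\qquad\text{and}\qquad H(k)\leq\kappa^2H(y)+O(s\eps),
\end{equation}
with a constant independent of $C_4$. Since $\kappa^{2(s-1)}\leq e^2$, descending induction then gives $H(k)\lesssim\gamma+s^2\eps$ for all $k>1$, and this bound stays below $K/(4s)$ if $C_4$ is large. For $k=1$ we get the contradiction $1<j\leq1$.

To prove \eqref{step}, note that every model containing $1,j,y$ has $(K-\eps)(t_y-t_j)\leq2H(y)t_y$. So $t_y\leq\kappa t_j$, and $j>1$. For $j\leq x\leq y$, a model of $\{1,j,x,y\}$ now gives $\|v_{1,x}\|\leq H'$, where $H'=\kappa H(y)+\eps$.

Let $1<x\leq k$. In a model of $\{1,x,k\}$ we have $\|f_x\|/t_k\leq(t_x/t_k)\|v_{1,x}\|+\eps$. This suffices if $\|v_{1,x}\|\leq\kappa H'$. Otherwise $x<j$, and $\|v_{1,x}-v_{1,i}\|\geq\|v_{1,x}\|/s$ for $i\in\{j,k\}$. In a model of $\{1,x,i\}$, the ratio $\alpha=t_x/t_i$ satisfies
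$$v_{1,x}-v_{1,i}=(1-\alpha)(v_{1,x}-v_{x,i})+O(\eps).$$
Two such ratios therefore satisfy $(\alpha-\alpha')(v_{1,x}-v_{1,i})=O(\eps)$. So $h_i=\alpha\|v_{1,x}\|$ is independent of the model up to $O(s\eps)$. A model of $\{1,x,j,k\}$ gives $h_k\leq h_j+O(s\eps)$, and a model of $\{1,x,j,y\}$ gives $h_j\leq\kappa H(y)+O(s\eps)$. This proves \eqref{step}.
\end{proof}

We can now prove the quantitative form of Theorem \ref{thS}.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for all $s\geq4$, $d\geq2$, and every stochastic matrix $\V$ of type $d\times\frac{s(s-1)}{2}$.
\begin{enumerate}
\item $\dist_4(\V)\leq\dist(\V)\leq Cs^3\dist_4(\V)$.
\item If $\V$ satisfies betweenness, then $\dist(\V)\leq Cs^3\Delta(\V)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first inequality holds because \eqref{real} passes to subsets. Let $\eps>\dist_4(\V)$ and $E=(\R^d,\|\cdot\|_1)$. Each $\V_F$ is within $\eps$ of a matrix satisfying \eqref{real}, and the points $(\sum_ap_i^a,\,p_i)$ then form a model of $F$. So \eqref{H} holds.

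Apply Lemmas \ref{glue} and \ref{flat} to each interval in place of $S$, intervals with two elements being trivial. We get $0<K\lesssim s^3\eps$ such that every interval with at least two elements has a weak $K$-model $p$. By induction on its size, every interval has a $2K$-model. Indeed, the level sets of $t(p)$ are smaller intervals, and $p$ is constant on each of them. If $q$ restricts to a $2K$-model on each level set, then $p+\theta q$ is a $2K$-model for small $\theta>0$.

Let $\mu_k>0$ be the length of the pair $k,k+1$ in a $2K$-model of $S$, and put
$$w_{i,j}=\frac{\sum_{i\leq k<j}\mu_kv_{k,k+1}}{\sum_{i\leq k<j}\mu_k}.$$
This is a conditional probability matrix. Both $w_{i,j}$ and $v_{i,j}$ are within $2K$ of the slope $\bar v_{i,j}$, so $\dist(\V)\leq4K$. This proves the first statement, and the second follows from Lemma \ref{four}.
\end{proof}

\begin{corollary}\label{exact}
A stochastic matrix with $s\geq4$ is a conditional probability matrix if and only if it satisfies betweenness and has $S^2$-rank $1$.
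\end{corollary}
\begin{proof}
Necessity is part of Theorem \ref{thS}. Conversely, Theorem \ref{main} gives $\dist(\V)=0$. By compactness, \eqref{real} has a solution with $\lambda_{i,j}\geq0$ and $\lambda_{1,s}=1$. If all $\lambda_{k,k+1}$ are positive we are done.

Suppose $\lambda_{k,k+1}=0$. If $p_x\neq p_k$ then $v_{x,k}=v_{x,k+1}$, and by betweenness both equal $v_{k,k+1}$. So all the $p_x$ lie on a line with direction $v_{k,k+1}=v_{1,s}$. This applies to every $k$ with $\lambda_{k,k+1}=0$, and it also gives $v_{j,j+1}=v_{1,s}$ when $\lambda_{j,j+1}>0$. By betweenness all columns are equal, and $\V$ comes from two independent variables.
\end{proof}

\begin{remark}
The equality $\dist(\V)=0$ in this proof can also be deduced from \cite[Theorem 5.14]{si}. The new content of this paper is the estimate in Theorem \ref{main}.
\end{remark}

\begin{example}
The exponent $1/3$ in $\Delta$ is optimal for every $s\geq4$. Put $m_{i,j}=i+j$, except that $m_{1,4}=11/2$. For $0<\theta\leq1/(2s)$, let $\V_\theta$ have the columns $(\theta m_{i,j},1-\theta m_{i,j})$. This matrix satisfies betweenness, and each $det^{S^2}(M_F^{1,2})$ is a constant multiple of $\theta^3$. On $F=\{1,2,3,4\}$ we have $\tau(m)=-3/2$, while the first row of a conditional probability matrix lies in the closed cone $\tau=0$. So $\dist(\V_\theta)\geq c\theta$ for some $c>0$ independent of $\theta$. By betweenness, every restriction of $\V_\theta$ to three indices is a conditional probability matrix. So four indices cannot be replaced by three in Theorem \ref{main}(1).
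\end{example}

\begin{example}
The factor in Theorem \ref{main}(1) must grow with $s$. We use the near additivity of $t\log t$, as in the construction of Ribe \cite{ri}. Put
$$m_{i,j}=\frac{\log(j-i)}{\log(s-1)},\qquad v_{i,j}=(m_{i,j},1-m_{i,j}).$$
Given $x_1<x_2<x_3<x_4$, give the column $v_{x_k,x_{k+1}}$ the weight $x_{k+1}-x_k$. A distribution on at most three points has entropy at most $\log3$, so $\dist_4(\V)\leq2\log3/\log(s-1)$. On the other hand $v_{k,k+1}=(0,1)$ for all $k$, and $v_{1,s}=(1,0)$. In a conditional probability matrix $w_{1,s}$ is an average of the $w_{k,k+1}$, so
$$\dist(\V)\geq1\geq\frac{\log(s-1)}{2\log3}\dist_4(\V).$$
\end{example}

\begin{remark}
The best factor in Theorem \ref{main}(1) thus lies between constant multiples of $\log s$ and $s^3$. We have not closed this gap, and we have not computed $C$. The last example does not satisfy betweenness, and we do not know whether Theorem \ref{main}(2) holds with a constant independent of $s$.
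\end{remark}

\end{document}
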